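\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\QNC}{\mathsf{QNC}}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Anc}{\operatorname{Anc}}

\title{Constant-Depth Quantum Samplers are Provably Beyond\\ Diffusion Language Models and $\AC^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models (DLMs) with chain-of-thought (CoT) can simulate any classical sampling circuit with one decoding round per layer. We prove, without assumptions, that this optimality does not extend to quantum samplers. We construct an explicit constant-depth circuit on a two-dimensional grid of $N$ qubits, with no input, whose output distribution has total variation distance $1-2^{-N^{\Omega(1)}}$ from that of every $\AC^0$ circuit. At depth $d$, the bound holds up to size $2^{N^{\Omega(1/d)}}$. Consequently, a DLM with $\AC^0$ components needs $\Omega(\log N/\log\log N)$ rounds to sample this distribution, even with any polynomial amount of CoT and unlimited revision and remasking. Earlier separations of this kind held against $\NC^0$, or against DLMs with sublinear CoT and revision. Our result resolves the $\QNC^0$ versus $\AC^0$ sampling problem posed by Bene Watts and Parham and by Grier et al., and answers a question of Arunachalam et al.\ about DLMs. We also give a version that tolerates quantum noise, and show that an exponential separation is impossible in one dimension.
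\end{abstract}

\section{Introduction}
Diffusion language models (DLMs, \cite{austin,nie}) write many tokens at once, so their latency is governed by the number of decoding rounds. Jiang, Haghtalab and Chen~\cite{JHC} studied this resource through circuit complexity. They showed that a DLM with chain-of-thought (CoT) samples in $d$ rounds whatever a Boolean circuit samples in depth $d$. With revision or remasking, it also needs little more memory than the circuit. In this sense DLMs are optimal parallel samplers.

Boolean circuits, however, do not describe every fast physical process. A grid of qubits that interact with their neighbors for a constant time and are then measured is also a parallel sampler. \emph{Can a DLM reproduce its output in a constant number of rounds?} Arunachalam, Dutt, Krovi and Sengupta~\cite{ADKS} showed that it cannot if CoT and revision are both limited to a sublinear number of tokens, and they asked whether this restriction can be lifted. Their distribution is a product of parity distributions, which unrestricted revision samples in two rounds.

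Lifting the restriction runs into an open problem in complexity theory. Constant-round DLMs with $\AC^0$ components and polynomial CoT sample exactly the distributions that $\AC^0$ circuits sample. Whether constant-depth quantum circuits ($\QNC^0$) can sample a distribution far from all of these was asked by Bene Watts and Parham~\cite{BWP}, and again by Grier, Kane, Morris, Ostuni and Wu~\cite{GKMOW}. Search problems that separate the two classes are known~\cite{BKST}, but a sampler is free to choose the instance together with its solution. This freedom is what makes parity easy to sample.

In this work we resolve both questions. Our main result (Theorem~\ref{thm:main}) is an explicit constant-depth quantum circuit on a square grid whose output distribution is almost disjoint from that of every constant-depth Boolean circuit, up to size $2^{N^{\Omega(1)}}$. It follows that a DLM needs $\Omega(\log N/\log\log N)$ rounds, however it uses revision, remasking and polynomial CoT (Corollary~\ref{cor:dlm}).

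The proof shows more: a shallow classical circuit cannot produce uniformly random instances of a certain search problem together with valid solutions, however it chooses the solutions (Theorem~\ref{thm:solved}). We use a score that is proportional to the quantum probability of an outcome. Solved random instances have an exponentially large score. The output of a shallow classical sampler, as long as it has high entropy, can be covered by cubes on which the average score is at most $2$.

Finally, we examine the scope of the separation. It survives a constant rate of quantum noise if noiseless classical coins are available (Theorem~\ref{thm:noise}). Two dimensions are necessary, since every constant-depth circuit on a line can be approximately sampled by a two-round DLM of quasipolynomial size (Theorem~\ref{thm:line}). All our results are asymptotic, and we have not optimized the exponents.

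\subsection{Related Work}
\paragraph{Theory of DLMs.} We use the circuit model of~\cite{JHC}. Its $\AC^0$ predictors include constant-depth, constant-precision Transformers~\cite{LLZM}. Round lower bounds in this model are proved in~\cite{JHC,ZLJYZ} for DLMs without revision and with little or no CoT, and in~\cite{ADKS} for sublinear CoT and revision.

\paragraph{Shallow Quantum Circuits.} Bravyi, Gosset and K\"onig~\cite{BGK} separated $\QNC^0$ from $\NC^0$ by a search problem about $\Z_4$-valued quadratic forms, and asked for a separation without inputs. Search separations have since been extended to $\AC^0$~\cite{BKST}, to noisy circuits~\cite{BGKT} and to $\AC^0[p]$~\cite{RS26}. Without inputs, hardness against general classical algorithms is known under complexity assumptions~\cite{TD,BHSRE}. To our knowledge, the strongest unconditional separations are against $\NC^0$~\cite{BWP,GKMOW}, and the distribution of~\cite{GKMOW} can be sampled in $\AC^0$. We borrow the quadratic forms from~\cite{BGK}. Our circuit generalizes the ``poor man's cat state'' on a low-diameter tree~\cite{BKST} from one encoded bit to many. Averaging fourth roots of unity over a sum of subquadratically many local terms is also central in~\cite{GKMOW}. Our score is the one used in linear cross-entropy benchmarking~\cite{arute}.

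\paragraph{Complexity of Sampling.} The systematic study of sampling by circuits began with Viola~\cite{V12}. Lower bounds against $\AC^0$ are known for good codes~\cite{LV,BIL} and for input-output pairs of certain extractors~\cite{V14,V20}. We take from these works the combination of random restrictions and hypercontractivity. Our cubes refine Viola's bit-block sources, and linear maps were used to condense such sources by Rao~\cite{rao}. The new ingredients are a shallow quantum circuit built on a random linear code, and the bound on its score over a cube (Lemma~\ref{lem:cube}).

\section{Preliminaries}
In this section we fix the models and state the known results used in the main proof.

\paragraph{Notations.} Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $\ii=\sqrt{-1}$. We write $\oplus$ for addition over $\F_2$ and $\one_U$ for the indicator vector of a set $U$. For $\alpha\in\F_2$, let $\langle\alpha\rangle\in\{0,1\}\subset\Z_4$ be its lift, so that
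\begin{equation}\label{eq:lift}
\langle\alpha\oplus\beta\rangle=\langle\alpha\rangle+\langle\beta\rangle+2\alpha\beta \pmod 4 .
\end{equation}
The \emph{overlap} of two distributions is $\ov(P,P')=\sum_\omega\min\{P(\omega),P'(\omega)\}$, which is one minus their total variation distance. For every event $\mathcal T$ we have $\ov(P,P')\le 1-P(\mathcal T)+P'(\mathcal T)$.

\subsection{Boolean and Quantum Circuits}
A \emph{Boolean circuit} consists of $\mathsf{NOT}$ gates and of $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in. Its size is its number of vertices. The class $\AC^0$ has constant depth and polynomial size, and $\NC^0$ also has bounded fan-in. A \emph{sampler} is a circuit $\Phi$ evaluated on a uniformly random seed $r$. We also write $\Phi$ for the distribution of $\Phi(r)$.

A \emph{quantum circuit} starts from $|0^N\rangle$, applies layers of one- and two-qubit gates with disjoint supports, and measures every qubit in the standard basis. The class $\QNC^0$ has a constant number of layers.

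A $\pi$-random restriction leaves each variable free independently with probability $\pi$ and fixes the others to uniform bits. We use the following form of H\aa stad's switching lemma.

\begin{theorem}[\cite{rossman,HMS}]\label{thm:switch}
There is an absolute constant $C_0$ with the following property. If $f$ is computed by a Boolean circuit of depth $d$ and size $S\ge2$, then a $\pi$-random restriction of $f$ has decision-tree depth at least $s$ with probability at most $\bigl(\pi\,(C_0\log S)^d\bigr)^s$.
\end{theorem}

We also use the small-set expansion of the cube, a consequence of hypercontractivity.

\begin{theorem}[{\cite[Chapter 9]{odonnell}}]\label{thm:sse}
Let $r$ be a uniform string, and obtain $r'$ by flipping each bit independently with probability $\pi\le1/2$. For every set $X$ of measure $\mu$, we have $\Pr[r\in X,\ r'\in X]\le\mu^{1/(1-\pi)}\le\mu^{1+\pi}$.
\end{theorem}

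Lastly, Harris's inequality~\cite{harris} says that if the elements of a random set are chosen independently, then the probability of an intersection of decreasing events is at least the product of their probabilities.

\subsection{Diffusion Language Model}\label{sec:dlm}
Following~\cite{JHC}, a DLM holds a sequence in $\{0,1,\mathrm M\}^L$ that initially consists of masks. In each of $D$ rounds, a policy $\mathcal F$ selects positions, and the predictor $p$ draws their new tokens independently given the current sequence. With \emph{revision}, $\mathcal F$ may select unmasked positions. With \emph{remasking}, a second policy $\mathcal G$ then resets some positions to $\mathrm M$. The last $N$ positions form the output, and the others are CoT.

We say that the DLM has depth $d$ and size $S$ if $\mathcal F$, $\mathcal G$ and each coordinate of $p$ are computed by Boolean circuits of depth $d$ and size $S$. These circuits may be randomized and may change from round to round. Revision and remasking are always allowed. Stacking the rounds turns the DLM into a sampler of depth $O(dD)$ and size $O(DLS)$.

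\section{Shallow Quantum Circuits are Faster Samplers than DLMs}
In this section we prove our main theorem.

\begin{theorem}\label{thm:main}
For every sufficiently large square $N$, there is a distribution $\DN$ on $\{0,1\}^N$ with the following properties.
\begin{enumerate}
\item $\DN$ is sampled exactly by a constant-depth quantum circuit of $H$, $T$ and nearest-neighbor $\mathrm{CNOT}$ gates on the $\sqrt N\times\sqrt N$ grid. The circuit can be constructed deterministically in time $\mathrm{poly}(N)$.
\item Every sampler $\Phi$ of depth $d$ and size $S$ with $(C_0\log S)^d\le N^{1/200}$ satisfies
\[
\ov(\DN,\Phi)\le 2^{-N^{1/200}}.
\]
This remains true if up to $N^{1/200}$ gates of $\Phi$ compute arbitrary Boolean functions of unbounded fan-in.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dlm}
Suppose that the output of a DLM of constant depth, size $S$ and length $L$ has overlap greater than $2^{-N^{1/200}}$ with $\DN$ after $D$ rounds. If $LS\le 2^{\mathrm{polylog}(N)}$, then $D=\Omega(\log N/\log\log N)$. If $D=O(1)$, then $LS\ge2^{N^{\Omega(1)}}$.
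\end{corollary}
\begin{proof}
Applying Theorem~\ref{thm:main} to the stacked circuit of Section~\ref{sec:dlm} gives $D\log\log(DLS)=\Omega(\log N)$.
\end{proof}

The corollary covers the $\mathsf{GC}^0[\log N]$ components considered in~\cite{ADKS}, since each of their gates is a DNF of quasipolynomial size.

\paragraph{Parameters.} Let $t$ be the largest power of two with $t^{175}\le N$, and set
\[
w=t^4,\quad \kappa=t^5,\quad k=t^7,\quad m=t^{14},\quad h=t^{15},\quad n=t^{140},\quad \ell=h\log n\le t^{16}.
\]
All estimates below assume that $t$ is sufficiently large.

\subsection{Upper Bound}
The circuit consists of $t$ independent copies of one gadget. The gadget prepares a superposition over a random coset of a random linear code, applies random phases, and measures in the Hadamard basis.

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:main}]
We describe the code, a planar network that encodes it, and then the circuit.

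\medskip\noindent\textbf{The code.} Identify $[n]$ with the field of order $n$. Let $g_i\in\F_2^\ell$ be the vector $(1,i,i^2,\dots,i^{h-1})$ written in a basis of the field over $\F_2$. By the Vandermonde determinant, any $h$ of these vectors are linearly independent. For $R\in\F_2^{\ell\times k}$, put
\[
a_i=R^{\top}g_i\in\F_2^k .
\]
If $R$ is uniform, then any $h$ of the $a_i$ are independent and uniform.

\medskip\noindent\textbf{The network.} We compute $z\mapsto(a_i\cdot z)_{i\in[n]}$ by a directed acyclic graph whose nodes hold bits. Its $k$ source nodes hold $z$. Every other node $\nu$ has a rule $f_\nu$, which is a linear function of at most two parents. A \emph{wire} is a path in which each node copies its predecessor. An \emph{adder} is a path that holds a running sum, starting from zero, to which each node adds a multiple of the wire that it crosses.

We lay out the network in an array of cells with $k+\ell\sqrt n$ rows and $\ell+\sqrt n$ columns.
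\begin{itemize}
\item Row $q\le k$ contains a wire that starts at the source $z_q$ and crosses the first $\ell$ columns.
\item Column $j\le\ell$ contains an adder through the first $k$ rows, with coefficient $R_{jq}$ in row $q$. It reaches the value $(Rz)_j$ and continues as a wire to the bottom of the array.
\item The remaining rows form $\sqrt n$ bands of $\ell$ rows. In each band, the $j$-th row contains a wire that branches off column $j$ and runs to the right edge.
\item Index by $i\in[n]$ the pairs consisting of a band and one of the last $\sqrt n$ columns. Pair $i$ contains an adder that runs down its column within its band, with coefficient $(g_i)_j$ in the $j$-th row. Its last node $o_i$ computes $g_i\cdot Rz=a_i\cdot z$.
\end{itemize}
Each cell contains at most two nodes, edges join equal or adjacent cells, and each entry of $R$ occurs in one rule. There are at most $8\ell n$ nodes. Let $\Anc(i)$ be the set of non-source nodes from which $o_i$ is reachable, including $o_i$. They all lie in the first $\ell$ columns or in the band of $o_i$, so
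\begin{equation}\label{eq:anc}
|\Anc(i)|\le 8\ell^2\sqrt n .
\end{equation}

\medskip\noindent\textbf{The circuit.} The gadget has a control qubit for each entry of $R$ and for each bit of a string $x\in\{0,1\}^n$. It also has a qubit $u_\nu$ for each node and a check qubit $\sigma_\nu$ for each non-source node. It acts as follows.
\begin{enumerate}
\item Apply $H$ to all control qubits and node qubits.
\item For every non-source node $\nu$, add $u_\nu\oplus f_\nu(u)$ into $\sigma_\nu$, using CNOT gates and at most one Toffoli gate.
\item For every $i$, apply the controlled phase $\ii^{x_iu_{o_i}}$.
\item Apply $H$ to all node qubits.
\end{enumerate}
Place each qubit in the cell of the node that it serves. A cell receives at most five qubits, so a $3\times3$ block of the grid accommodates it. Putting $t$ gadgets side by side then takes a square of side at most $6\ell\sqrt n\le\sqrt N$.

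The gates in steps 2 and 3 commute, each acts within a bounded distance, and each cell is involved in $O(1)$ of them. Toffoli, the controlled phase and SWAP have exact constant-size circuits over $\{H,T,\mathrm{CNOT}\}$. Hence each gate has a constant-size nearest-neighbor implementation on a bounded region. A coloring of these regions schedules all gates in constant depth. We define $\DN$ to be the output distribution.
\end{proof}

From now on we ignore the unused qubits, which can only increase overlaps. An \emph{outcome} is a tuple $\omega=(R,x,\sigma,y)$ that collects the results of all $t$ gadgets, where $y$ is read from the node qubits. We call $(R,x)$ its \emph{instance}. The instance is uniform under $\DN$, because steps 2--4 use these qubits only as controls.

The bits of $x$ are now indexed by $I=I_1\cup\dots\cup I_t$, where $I_c$ is the copy of $[n]$ that belongs to gadget $c$. A vector $v\in\F_2^{tk}$ has blocks $v_1,\dots,v_t\in\F_2^k$. For $i\in I_c$, we regard $a_i$ as a vector in $\F_2^{tk}$ supported on block $c$.

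Fix $R$ and $\sigma$. For each $z\in\F_2^{tk}$, exactly one assignment $u(z)$ to the nodes has source values $z$ and satisfies $u_\nu\oplus f_\nu(u)=\sigma_\nu$ at all other nodes. By linearity,
\[
u_\nu(z)=\lambda_\nu\cdot z\oplus u_\nu(0),\qquad \lambda_{o_i}=a_i,\qquad u_{o_i}(0)=\bigoplus_{\nu\in\Anc(i)}\gamma_{i\nu}\sigma_\nu ,
\]
where the vectors $\lambda_\nu$ and the bits $\gamma_{i\nu}$ depend only on $R$. Define $Q_\omega:\F_2^{tk}\to\Z_4$ by
\begin{equation}\label{eq:Q}
Q_\omega(z)=\sum_{i\in I}x_i\langle a_i\cdot z\rangle+2\sum_{i\in I}\sum_{\nu\in\Anc(i)}x_i\sigma_\nu\gamma_{i\nu}\,(a_i\cdot z)+2\sum_\nu y_\nu\,(\lambda_\nu\cdot z).
\end{equation}
Define a symmetric matrix over $\F_2$ and the \emph{score} of $\omega$ by
\[
B_\omega=\sum_{i\in I}x_i\,a_ia_i^{\top},\qquad \rho(\omega)=2^{-tk}\Bigl|\sum_{z}\ii^{Q_\omega(z)}\Bigr|^2 .
\]
Note that $B_\omega$ is block diagonal and depends only on the instance.

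\begin{lemma}\label{lem:law}
The probability $\DN(\omega)$ is proportional to $\rho(\omega)$, and $\rho(\omega)$ is either $0$ or $|\ker B_\omega|$. Moreover,
\begin{equation}\label{eq:score}
\rho(\omega)=\sum_{v}\E_z\,\ii^{Q_\omega(z\oplus v)-Q_\omega(z)},\qquad
\E_z\,\ii^{Q_\omega(z\oplus v)-Q_\omega(z)}=\ii^{Q_\omega(v)}\,\one[B_\omega v=0].
\end{equation}
\end{lemma}
\begin{proof}
The amplitude of $\omega$ is a fixed constant times $\sum_z\ii^{\sum_ix_i\langle u_{o_i}(z)\rangle+2y\cdot u(z)}$. By~\eqref{eq:lift}, the exponent differs from $Q_\omega(z)$ by a quantity that does not depend on $z$. This proves the first claim. Expanding the square gives the first identity in~\eqref{eq:score}. By~\eqref{eq:lift} again,
\[
Q_\omega(z\oplus v)=Q_\omega(z)+Q_\omega(v)+2z^{\top}B_\omega v ,
\]
which gives the second. It also shows that $v\mapsto\ii^{Q_\omega(v)}$ is a character of $\ker B_\omega$. The score is the sum of this character, so it is $0$ or $|\ker B_\omega|$.
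\end{proof}

\subsection{Lower Bound}
Call an outcome \emph{valid} if $\rho(\omega)>0$. We prove that every distribution of valid outcomes with a uniform instance is hard to sample.

\begin{theorem}\label{thm:solved}
Let $P$ be a distribution on outcomes under which the instance is uniform and the outcome is valid with probability at least $1-\eta$. If a sampler $\Phi$ has depth $d$ and size $S$ with $(C_0\log S)^d\le t/2$, then $\ov(P,\Phi)\le\eta+2^{-t/25}$.
\end{theorem}

\noindent\textbf{High-level idea.} A random instance has a large kernel, so a valid outcome has a large score (Lemma~\ref{lem:good}). On the classical side, we flip $m$ sparse random groups of seed bits in all $2^m$ combinations. If $x$ has high entropy, then groups of density roughly $1/n$ already change $x$ (Lemma~\ref{lem:rich}). Since~\eqref{eq:Q} has far fewer than $n^2$ terms, no term is affected by two groups, and the groups act additively on $Q_\omega$ (Lemma~\ref{lem:random}). Additivity makes almost all terms in~\eqref{eq:score} cancel, so the average score is small (Lemma~\ref{lem:cube}).

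\medskip\noindent\textbf{Good codes.} We begin with the properties that we need from $R$. For $\delta\subseteq I$, write $a(\delta)=\bigoplus_{i\in\delta}a_i$. For $v\in\F_2^{tk}$, write $I_c(v)=\{i\in I_c:a_i\cdot v=1\}$. This set depends on $v$ only through $v_c$.

\begin{definition}
We call $R$ \emph{good} if the following hold for every $c\in[t]$.
\begin{itemize}
\item[(G1)] The matrices $a_ia_i^{\top}$ with $i\in I_c$ span all symmetric matrices on block $c$.
\item[(G2)] $|I_c(v)|\ge n/4$ whenever $v_c\ne0$.
\item[(G3)] Let $v^1,\dots,v^\kappa\in\F_2^{tk}$ have linearly independent $c$-th blocks. Let $\delta_1,\dots,\delta_{2tk}\subseteq I$ be pairwise disjoint sets of size at most $w$, each of which meets $I_c$. Then $a(\delta_j)\cdot v^s=1$ for some $j$ and $s$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
With probability at least $1-2^{-t}-e^{-t/32}$, a uniform instance has a good $R$ and satisfies $|\ker B_\omega|\ge2^{t/8}$.
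\end{lemma}
\begin{proof}
Fix $c$. A nonzero linear functional on symmetric $k\times k$ matrices, evaluated at $aa^{\top}$, is a nonzero Boolean polynomial of degree at most two in $a$. It therefore vanishes at a uniform $a$ with probability at most $3/4$. Considering $h$ of the indices $i\in I_c$, we see that (G1) fails with probability at most $2^{k^2}(3/4)^h$.

Next fix $v_c\ne0$, and choose a uniform $h$-element subset of $I_c$ independently of $R$. It avoids $I_c(v)$ with probability $2^{-h}$. Conditioned on $|I_c(v)|<n/4$, it does so with probability at least $(3/4-h/n)^h\ge(2/3)^h$. Hence (G2) fails with probability at most $2^k(3/4)^h$.

For (G3), put $J=2tk$ and fix the vectors and the sets. Since $Jw\le h$, the vectors $a_i$ with $i\in\bigcup_j\delta_j$ are independent and uniform in their blocks. Each $\delta_j$ meets $I_c$, so $(a(\delta_j)\cdot v^s)_{s\in[\kappa]}$ is uniform in $\F_2^\kappa$. These $J$ vectors are independent because the sets are disjoint, so they all vanish with probability $2^{-\kappa J}$. The number of choices of vectors and sets is at most $2^{tk\kappa}(tn+1)^{wJ}\le2^{3\kappa J/4}$, because $w\log(tn+1)\le\kappa/4$. Hence (G3) fails with probability at most $2^{-\kappa J/4}$. Summing the three bounds over $c$ shows that $R$ is good with probability at least $1-2^{-t}$.

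Now fix a good $R$. By (G1), the $t$ blocks of $B_\omega$ are independent uniform symmetric matrices. Let $Z$ count the nonzero kernel vectors of one block. After a change of basis, we see that one nonzero vector lies in the kernel with probability $2^{-k}$, and two distinct ones do with probability $2^{1-2k}$. Thus $\mu=\E Z=1-2^{-k}$ and $\E Z^2\le\mu+2\mu^2$, which gives
\[
\Pr[Z>0]\ge\frac{\mu^2}{\E Z^2}\ge\frac{\mu}{1+2\mu}\ge\frac14 .
\]
By Hoeffding's inequality, fewer than $t/8$ blocks are singular with probability at most $e^{-t/32}$.
\end{proof}

\noindent\textbf{Additive cubes have a small score.} The following definition describes the structure that we will find in every shallow sampler.

\begin{definition}
A family of outcomes $\omega(b)$, indexed by $b\in\{0,1\}^m$, is an \emph{additive cube} if the following hold.
\begin{itemize}
\item[(A1)] All the outcomes have the same $R$, and this $R$ is good.
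\item[(A2)] There are pairwise disjoint sets $\delta_1,\dots,\delta_m\subseteq I$ and functions $Q_1,\dots,Q_m:\F_2^{tk}\to\Z_4$ such that
\[
x(b)=x(0)\oplus\bigoplus_jb_j\one_{\delta_j},\qquad Q_{\omega(b)}=Q_{\omega(0)}+\sum_jb_jQ_j .
\]
\item[(A3)] Whenever $v_c\neq0$, at least $m/4$ of the sets $\delta_j$ have size at most $w$ and meet $I_c(v)$.
\end{itemize}
\end{definition}

Replacing $b$ by $b\oplus b^0$, for a fixed $b^0$, preserves these conditions. It keeps the sets $\delta_j$ and changes the signs of some of the $Q_j$.

\begin{lemma}\label{lem:cube}
Every additive cube satisfies $\E_b\,\rho(\omega(b))\le2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:score}, we have $\E_b\,\rho(\omega(b))=\sum_vT_v$, where
\[
T_v=\E_{b,z}\,\ii^{Q_{\omega(b)}(z\oplus v)-Q_{\omega(b)}(z)} .
\]
Clearly $T_0=1$. We bound the other terms in two ways.

\medskip\noindent\textbf{Averaging over $b$ first.} Modulo $2$, equation~\eqref{eq:Q} reads $Q_\omega(z)\equiv\sum_ix_i(a_i\cdot z)$. Hence $Q_j(z)\equiv a(\delta_j)\cdot z$, and the difference $Q_j(z\oplus v)-Q_j(z)$ is odd exactly when $a(\delta_j)\cdot v=1$. Let $W(v)$ be the number of such $j$. Since the bits $b_j$ are independent and $|1\pm\ii|/2=2^{-1/2}$,
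\[
|T_v|\le\E_z\prod_{j=1}^m\left|\frac{1+\ii^{Q_j(z\oplus v)-Q_j(z)}}2\right|\le2^{-W(v)/2}.
\]
Call $v$ \emph{exceptional} if $W(v)<4tk$. The other vectors contribute at most $2^{tk}\cdot2^{-2tk}=2^{-tk}$ in total.

\medskip\noindent\textbf{Counting exceptional vectors.} Suppose that exceptional vectors $v^1,\dots,v^\kappa$ have linearly independent $c$-th blocks. By (A3), at least $m/4$ sets $\delta_j$ have size at most $w$ and meet $I_c$. Fewer than $4tk\kappa$ of them satisfy $a(\delta_j)\cdot v^s=1$ for some $s$. Since $m/4-4tk\kappa\ge2tk$, the remaining sets contradict (G3). So for each $c$, the $c$-th blocks of the exceptional vectors span a space of dimension less than $\kappa$. There are therefore at most $2^{t\kappa}$ exceptional vectors.

\medskip\noindent\textbf{Averaging over $z$ first.} By~\eqref{eq:score}, we also have $|T_v|\le\Pr_b[B_{\omega(b)}v=0]$. Let $v\neq0$, choose $c$ with $v_c\ne0$, and put $\delta'_j=\delta_j\cap I_c(v)$. The $c$-th block of $B_{\omega(b)}v$ is
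\[
\bigoplus_{i\in I_c(v)}x_i(b)\,a_i=\bigoplus_{i\in I_c(v)}x_i(0)\,a_i\ \oplus\ \bigoplus_jb_j\,a(\delta'_j).
\]
It is uniform on a coset of the span of the vectors $a(\delta'_j)$. By (A3), at least $2tk$ of the sets $\delta'_j$ are nonempty and have size at most $w$. If the span had codimension at least $\kappa$ in block $c$, then $\kappa$ independent vectors of that block orthogonal to it would contradict (G3). Hence $|T_v|\le2^{\kappa-k}$.

Using this bound for the nonzero exceptional vectors, we obtain
\[
\E_b\,\rho(\omega(b))\le1+2^{-tk}+2^{t\kappa+\kappa-k}\le2 .\qedhere
\]
\end{proof}

\noindent\textbf{Entropy forces many sensitive seed bits.} Fix a sampler $\Phi$ as in Theorem~\ref{thm:solved}. We view each output bit as a function of the seed $r$, and write $r^e$ for $r$ with coordinate $e$ flipped. Let $\Lambda$ be a random set, independent of $r$, that contains each seed coordinate independently with probability $1/t$. Call the pair $(\Lambda,r)$ \emph{shallow} if, after fixing the coordinates outside $\Lambda$ according to $r$, every output bit has a decision tree of depth at most $t$. By Theorem~\ref{thm:switch}, this fails with probability at most $N2^{-t}$.

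Consider a shallow pair and an output bit $\beta$. Let $K_\beta\subseteq\Lambda$ consist of the coordinates that the tree of $\beta$ queries on $r$, together with those that it queries on $r^e$ for each $e$ queried on $r$. Then $|K_\beta|\le2t^2$, and for every $U\subseteq\Lambda$,
\begin{equation}\label{eq:local}
|U\cap K_\beta|\le1\quad\Longrightarrow\quad\beta(r\oplus\one_U)=\beta(r\oplus\one_{U\cap K_\beta}).
\end{equation}
Indeed, if $U$ contains no coordinate queried on $r$, then both sides equal $\beta(r)$. Otherwise $U\cap K_\beta=\{e\}$ for such a coordinate $e$, and $r\oplus\one_U$ follows the same path as $r^e$.

For $e\in\Lambda$ and $A\subseteq I$, define
\[
\Delta_e=\{i\in I:x_i(r^e)\ne x_i(r)\},\qquad E_A=\{e\in\Lambda:\Delta_e\cap A\ne\varnothing\}.
\]
If $i\in\Delta_e$, then the tree of $x_i$ queries $e$ on $r$. In particular $e\in K_{x_i}$, and
\begin{equation}\label{eq:load}
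\sum_{e\in\Lambda}|\Delta_e|\le t|I|=t^2n .
\end{equation}

Let $\mathcal A$ be the family of all sets of size at least $n/4$ that have the form $\{i\in I_c:g_i\cdot\xi=1\}$ with $c\in[t]$ and $\xi\in\F_2^\ell$. This family does not depend on $R$, and $|\mathcal A|\le t2^\ell$. If $R$ is good, then $\mathcal A$ contains every $I_c(v)$ with $v_c\ne0$, by (G2) and the definition of $a_i$.

\begin{definition}
An outcome is \emph{spread} if, for every $A\in\mathcal A$, its substring $x_A$ has probability at most $2^{-n/8}$ under $\Phi$. A pair $(\Lambda,r)$ is \emph{rich} if it is shallow and $|E_A|\ge n/(64t)$ for every $A\in\mathcal A$.
\end{definition}

\begin{lemma}\label{lem:rich}
$\Pr[\Phi(r)\text{ is spread and }(\Lambda,r)\text{ is not rich}]\le2^{-t/2}$.
\end{lemma}
\begin{proof}
Fix $A\in\mathcal A$. Let $\mathcal B_A$ be the event that $\Phi(r)$ is spread, $(\Lambda,r)$ is shallow, and $|E_A|<n/(64t)$. Let $U$ contain each element of $\Lambda$ independently with probability $\pi=1/(128t^5)$, and put $r'=r\oplus\one_U$.

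Averaged over $\Lambda$, the string $r'$ is obtained by flipping each bit of $r$ independently with probability $\pi/t$. Apply Theorem~\ref{thm:sse} to each fiber of $r\mapsto x_A(r)$ of measure at most $2^{-n/8}$, and sum over these fibers. This gives
\[
\Pr[\mathcal B_A\text{ and }x_A(r')=x_A(r)]\le2^{-\pi n/(8t)} .
\]

Now fix $(\Lambda,r)$ in $\mathcal B_A$. By~\eqref{eq:local}, we have $x_A(r')=x_A(r)$ if $U$ avoids $E_A$ and contains no pair of coordinates from a common set $K_{x_i}$ with $i\in A$. There are at most $2t^4n$ such pairs. All these conditions are decreasing in $U$. Harris's inequality and the bound $1-s\ge2^{-2s}$ for $0\le s\le1/2$ show that they hold together with probability at least
\[
(1-\pi)^{n/(64t)}(1-\pi^2)^{2t^4n}\ge2^{-\pi n/(32t)-4\pi^2t^4n}=2^{-\pi n/(16t)} .
\]
Comparing the two estimates gives $\Pr[\mathcal B_A]\le2^{-\pi n/(16t)}=2^{-n/(2048t^6)}$. The probability in the lemma is therefore at most $N2^{-t}+t2^{\ell}2^{-n/(2048t^6)}\le2^{-t/2}$.
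\end{proof}

\noindent\textbf{Random cubes are additive.} Given $\Lambda$, choose $U_1,\dots,U_m\subseteq\Lambda$ by putting each $e\in\Lambda$ into each $U_j$ independently with probability $\theta=128t/n$. For $b\in\{0,1\}^m$, let
\[
r(b)=r\oplus\bigoplus_jb_j\one_{U_j}.
\]

\begin{lemma}\label{lem:random}
Suppose that $(\Lambda,r)$ is rich and that $\Phi(r)$ has a good $R$. Then $b\mapsto\Phi(r(b))$ is an additive cube with probability at least $1/2$ over $U_1,\dots,U_m$.
\end{lemma}
\begin{proof}
A \emph{hit} on a set $K\subseteq\Lambda$ is a pair $(e,j)$ with $e\in K\cap U_j$. The set $K$ receives a hit with probability at most $|K|m\theta$, and it receives two or more with probability at most $(|K|m\theta)^2$.

\medskip\noindent\textbf{Condition (A1).} There are $t\ell k$ output bits $\beta$ in $R$. The probability that any of their sets $K_\beta$ receives a hit is at most $t\ell k\cdot2t^2m\theta=O(t^{41}/n)$. If none does, then $R$ is constant by~\eqref{eq:local}.

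\medskip\noindent\textbf{Condition (A2).} Once $R$ is fixed, each term of~\eqref{eq:Q} depends on a bit $x_i$, a bit $y_\nu$, or a pair $(x_i,\sigma_\nu)$ with $\nu\in\Anc(i)$. By~\eqref{eq:anc}, the number of terms is $O(t\ell^2n^{3/2})=O(t^{33}n^{3/2})$. Associate with each term the union of the sets $K_\beta$ of its one or two bits, which has size at most $4t^2$. The probability that some union receives two or more hits is at most
\[
O(t^{33}n^{3/2})\cdot(4t^2m\theta)^2=O(t^{67}/\sqrt n)=O(t^{-3}).
\]
Suppose that this does not happen and that $R$ is constant. By~\eqref{eq:local}, each term depends on at most one bit $b_j$. A function of one bit is affine in that bit, so $Q_{\Phi(r(b))}$ has the required form.

Put $\delta_j=\bigcup_{e\in U_j}\Delta_e$. Recall that $i\in\Delta_e$ implies $e\in K_{x_i}$, and that $K_{x_i}$ receives at most one hit. Hence the sets $\delta_j$ are disjoint, and~\eqref{eq:local} gives $x(r(b))=x(r)\oplus\bigoplus_jb_j\one_{\delta_j}$.

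\medskip\noindent\textbf{Condition (A3).} Fix $A=I_c(v)$ with $v_c\neq0$, so that $A\in\mathcal A$. Without any conditioning, the sets $\delta_j=\bigcup_{e\in U_j}\Delta_e$ are independent. The set $\delta_j$ misses $A$ only if $U_j$ misses $E_A$, which has probability at most $e^{-\theta n/(64t)}=e^{-2}$. By~\eqref{eq:load} and Markov's inequality, $|\delta_j|>w$ with probability at most $\theta t^2n/w=128/t$. So each $\delta_j$ meets $A$ and has size at most $w$ with probability at least $1/2$. By Hoeffding's inequality and a union bound over $c$ and $v_c$, condition (A3) fails with probability at most $t2^ke^{-m/8}$.

The three failure probabilities sum to less than $1/2$.
\end{proof}

We can now combine the four lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:solved}]
Fix the sets $U_1,\dots,U_m$, which are independent of $r$. Let $\mathcal C$ be the set of seeds $r$ for which $b\mapsto\Phi(r(b))$ is an additive cube. Each translation $r\mapsto r(b)$ preserves both $\mathcal C$ and the uniform measure. By Lemma~\ref{lem:cube},
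\[
\E_r\bigl[\one[r\in\mathcal C]\,\rho(\Phi(r))\bigr]=\E_r\bigl[\one[r\in\mathcal C]\,\E_b\,\rho(\Phi(r(b)))\bigr]\le2 .
\]
Average this inequality over $\Lambda$ and $U_1,\dots,U_m$. Since $\rho\ge0$, Lemma~\ref{lem:random} gives
\begin{equation}\label{eq:four}
\E_{\Lambda,r}\bigl[\one[(\Lambda,r)\text{ is rich and }\Phi(r)\text{ has a good }R]\;\rho(\Phi(r))\bigr]\le4 .
\end{equation}

Let $\mathcal T$ be the set of spread outcomes with a good $R$ and score at least $2^{t/8}$. Lemma~\ref{lem:rich}, together with Markov's inequality applied to~\eqref{eq:four}, gives
\[
\Pr[\Phi(r)\in\mathcal T]\le2^{-t/2}+4\cdot2^{-t/8}.
\]

On the other hand, for each $A\in\mathcal A$, at most $2^{n/8}$ values of $x_A$ have probability greater than $2^{-n/8}$ under $\Phi$. Under $P$, the string $x_A$ is uniform and has length at least $n/4$. So an outcome drawn from $P$ fails to be spread with probability at most $t2^{\ell-n/8}$. A valid outcome has score $|\ker B_\omega|$ by Lemma~\ref{lem:law}, so Lemma~\ref{lem:good} gives
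\[
1-P(\mathcal T)\le\eta+2^{-t}+e^{-t/32}+t2^{\ell-n/8}.
\]
The sum of the last two bounds is at most $\eta+2^{-t/25}$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
Since $t>N^{1/175}/2$, we have $N^{1/200}\le t/50$. Suppose that $\Phi$ has $s\le t/50$ arbitrary gates. For $\alpha\in\{0,1\}^s$, let $\Phi_\alpha$ be the ordinary circuit obtained by replacing these gates with the constants $\alpha$. On every seed, $\Phi$ agrees with some $\Phi_\alpha$. Hence $\Pr[\Phi(r)=\omega]\le\sum_\alpha\Pr[\Phi_\alpha(r)=\omega]$ for every $\omega$. Theorem~\ref{thm:solved}, with $P=\DN$ and $\eta=0$, now gives
\[
\ov(\DN,\Phi)\le\sum_\alpha\ov(\DN,\Phi_\alpha)\le2^{t/50-t/25}\le2^{-N^{1/200}}.\qedhere
\]
\end{proof}

\noindent\emph{Remark.} It is instructive to see why the two-round parity sampler of~\cite{JHC} has no analogue here. In that sampler each seed bit flips two output bits, and their effects cancel. With a single encoded bit, as in a cat state, all the $a_i$ are equal, so $a(\delta)=0$ for every pair $\delta$. Condition (G3) prevents such cancellation for every large family of small disjoint sets, even though the sampler chooses these sets knowing $R$.

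\section{The Separation Tolerates Noise and Needs Two Dimensions}
In this section we vary the quantum side of Theorem~\ref{thm:main} in two ways.

\subsection{Noisy Circuits}
The bits of $R$ and $x$ can be supplied by classical coins. Our circuit then becomes a \emph{classically controlled Clifford circuit}: it consists of one- and two-qubit Clifford gates, some of which are switched on by a control bit. We use the fault-tolerance construction of Bravyi, Gosset, K\"onig and Tomamichel. In their model of \emph{local stochastic noise} of rate $\pi$, random Pauli errors occur at preparation, after every layer, and at measurement. The support of each error contains any given set of $s$ qubits with probability at most $\pi^s$.

\begin{theorem}[\cite{BGKT}]\label{thm:bgkt}
For every constant-depth classically controlled Clifford circuit on $N$ qubits, there are another such circuit on $N\,\mathrm{polylog}(N)$ qubits, with the same control bits, and a decoding map with the following properties. Each decoded bit depends on $\mathrm{polylog}(N)$ control bits and measurement results. For every control string, and under any local stochastic noise of rate below a positive constant that depends only on the depth, the decoded string is a possible output of the original noiseless circuit with probability at least $0.99$.
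\end{theorem}

\begin{theorem}\label{thm:noise}
There are a constant $\pi_0>0$ and a constant-depth Clifford circuit on $N\,\mathrm{polylog}(N)$ qubits, controlled by fair classical coins, with the following property. Under any local stochastic noise of rate less than $\pi_0$, the lower bounds of Corollary~\ref{cor:dlm} hold for sampling the joint distribution of the coins and the measurement results within total variation distance $0.98$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:bgkt} to our circuit. The coins and the decoded string have a distribution $P$ that satisfies the hypothesis of Theorem~\ref{thm:solved} with $\eta=0.01$. Compose the stacked circuit of the DLM with the decoder, writing each decoded bit as a DNF. This adds $O(1)$ to the depth and $2^{\mathrm{polylog}(N)}$ to the size. The resulting sampler has overlap at least $0.02$ with $P$. By Theorem~\ref{thm:solved}, its depth $d'$ and size $S'$ satisfy $(C_0\log S')^{d'}>t/2$, which gives both bounds.
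\end{proof}

This version assumes that the coins are noiseless and that each can control $\mathrm{polylog}(N)$ gates. We do not claim that the encoded circuit is geometrically local.

\subsection{One-Dimensional Circuits}
On a line, a divide-and-conquer simulation rules out an exponential separation.

\begin{theorem}\label{thm:line}
For every constant-depth nearest-neighbor circuit on a line of $N$ qubits and every $\varepsilon\in(0,1)$, a two-round DLM of constant depth, length $O(N\log(N/\varepsilon))$ and size $(N/\varepsilon)^{O(\log N)}$ samples the output within total variation distance $\varepsilon$.
\end{theorem}
\begin{proof}
Grouping gates by their light cones writes the circuit as two layers of unitaries on blocks of constant length, with the second layer shifted by half a block. After padding with idle qubits, the experiment therefore has the following form. There are constant-size registers $X_0,Y_1,X_1,\dots,Y_q,X_q,Y_{q+1}$, where $q=O(N)$ and $q+1$ is a power of two. Each pair $X_jY_{j+1}$ starts in its own pure state, and site $j\in[q]$ measures $Y_jX_j$ in an orthonormal basis. Measuring all sites from $j$ to $j'$ leaves a pure state on $X_{j-1}Y_{j'+1}$.

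\medskip\noindent\textbf{Rounding.} Arrange the sites in a complete binary search tree, and measure children before parents. After each measurement, replace the state on the two outer registers of that subtree by the nearest point of a fixed $\varepsilon/(2q)$-net of unit vectors. Call this point the \emph{label} of the site. The net has $\mathrm{poly}(N/\varepsilon)$ points. Performing only the first $s$ roundings, instead of only the first $s-1$, changes the distribution of the results by at most $\varepsilon/(2q)$, since both processes then apply the same measurements to nearby states. So all roundings together cause error at most $\varepsilon/2$.

\medskip\noindent\textbf{Sampling from the root.} In the rounded process, what happens in a subtree is independent of everything else given the label of its root. We can therefore sample the label of the root of the tree first. Then, given the label of a site, we sample its measurement result and the labels of its children. Each of these $q+1$ steps has $\mathrm{poly}(N/\varepsilon)$ possible values, so $O(\log(N/\varepsilon))$ fresh random bits perform it with error at most $\varepsilon/(2q+2)$. Each output bit depends only on the $O(\log N\log(N/\varepsilon))$ random bits along one path of the tree. The DLM writes all the random bits as CoT in the first round, and computes each output bit by a DNF in the second.
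\end{proof}

\section{Conclusion}
We have shown that a constant-depth quantum circuit on a two-dimensional grid, with no input, samples a distribution that is almost disjoint from every $\AC^0$ distribution. DLMs with CoT match the depth of every classical sampler, but with $\AC^0$ components they need $\Omega(\log N/\log\log N)$ rounds for this one, and neither revision nor remasking removes the gap. Our proof relies on the switching lemma, so it does not cover predictors with polynomially many parity or majority gates. Extending the separation to such predictors, and removing the noiseless coins from Theorem~\ref{thm:noise}, are the natural next steps.

\end{document}
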